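# Sharp Anomaly Tolerance of Small-Loss Sample Selection for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust collaborative autoencoders (RCA) and related methods protect training from anomalies by weighting each observation according to the rank of its loss. We determine how large an anomaly ratio $\epsilon$ this approach can withstand from an arbitrary initialization. The losses are assumed to be $L$-smooth and $\mu$-strongly convex with minimum zero, and the normal ones share a minimizer. Let $\kappa=\sqrt{L/\mu}$. Hard trimming can guarantee convergence to that minimizer if and only if $\epsilon<1/(\kappa^2+2)$. The best fixed rank weights tolerate $\epsilon=(2/\pi+o(1))/\kappa$ as $\kappa\to\infty$, and their limiting profile must be a cosine. The order $1/\kappa$ remains attainable with non-convex anomalies and convex normal losses that are strongly convex only on large subsets, where the closest previous guarantee has order $1/\kappa^2$. In contrast, the selection rates prescribed for RCA can miss every anomaly once $\epsilon\ge5/\kappa^2$, for any batch size and any number of collaborating learners.

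## 1 Introduction

Anomaly detection by reconstruction fits a model to contaminated data and flags the observations with the largest loss. It fails when the model fits the anomalies too. RCA (Anonymous, n.d.) addresses this by keeping only a fraction $\beta$ of each mini-batch, namely the points with the smallest loss. The rate $\beta$ is lowered from $1$ to $1-\epsilon$ during training, and two learners exchange their selections.

Theorem 3 of the RCA paper gives a correctness condition for smooth, strongly convex losses with equal minima. The condition requires the selected gradient to be close to the gradient of the clean objective. This leaves open which anomaly ratios are safe, and whether another way of selecting would be safer.

In expectation, sample selection gives the point with the $i$-th smallest loss a weight $p_i$. We treat these weights as a design variable and find the limit of the whole family. The main obstacle is an abrupt cutoff. Anomalies just below it receive full weight, while the normal points that could counteract them lie above it and are ignored. Tapering the weights helps, but only by a precisely determined amount.

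This paper makes three contributions within the convex model. First, we characterize global convergence for a class of weights that includes hard trimming. Second, we prove that the optimal tolerance over all fixed rank weights is asymptotic to $2/(\pi\kappa)$, and that its order survives weaker assumptions. Finally, we analyze mini-batch selection. The RCA schedule tolerates only $O(1/\kappa^2)$. Discarding a fixed number of points per batch gives a sharp threshold $c/\kappa$, provided at least two points are kept, at least three are discarded, and the anomalies lie at comparable distances.

## 2 Related Work

Discarding large losses goes back to least trimmed squares (Rousseeuw, 1984). Iterative versions were analyzed for linear and generalized linear models by Bhatia et al. (2015) and Shen & Sanghavi (2019). The exchange of samples between learners comes from Han et al. (2018). Tapered rank weights are also known: Maurer et al. (2021) study their global minimizers and give a descent algorithm. Our question is when descent reaches the clean solution.

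Two analyses are closest to ours. Shah et al. (2020) keep one point per batch. For scalar squared losses, their sufficient condition for avoiding bad local minima requires $\epsilon<1/(1+\kappa^3)$ in our notation. Haddock et al. (2026, Theorem 1) keep a lower quantile and prove linear convergence under subset strong convexity. When all smoothness constants equal $L$, their condition requires $\epsilon<1/(1+\kappa^2)$. We show that this order cannot be improved for hard trimming, whereas tapering improves it quadratically under the same assumptions on the losses.

We borrow several ideas. Bounding the gradient of an accepted anomaly through the normal losses ranked above it appears in Haddock et al. (2022; 2026). Huber functions are familiar extremal examples for gradient methods (Drori & Teboulle, 2014). The square-root weighting in Section 3.3 is the classical reweighting for least absolute deviations (see Mukhoty et al., 2019).

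## 3 Methodology

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be the losses of $n$ observations. At most $m$ of them are anomalies, where $1\le m<n/2$, and $\epsilon=m/n$. Unless stated otherwise, an *instance* satisfies the following assumptions.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Equal Minima).** Every $f_i$ has minimum $0$. All normal losses vanish at a common point $w^*$.

**Assumption 3 (Strong Convexity).** Every $f_i$ is $\mu$-strongly convex, with $0<\mu<L$.

Write $Q=L/\mu$ and $\kappa=\sqrt Q$. The RCA paper uses $\kappa$ for a ratio between normal and anomalous curvatures, which is at most ours. We omit its global gradient bound, which cannot hold on $\mathbb R^d$ together with strong convexity.

A *rank rule* is a probability vector $p=(p_1,\dots,p_n)$. Let $f_{(i)}$ be the loss with the $i$-th smallest value at the current point. The iteration analyzed in the RCA paper is, up to normalization,

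$$w_{t+1}=w_t-\eta_tG_p(w_t),\qquad G_p(w)=\sum_i p_i\nabla f_{(i)}(w).\tag{1}$$

A *sampled version* of (1) replaces $p$ by a random probability vector with conditional mean $p$. Positive step sizes are *standard* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

We use one notion of success and one of failure.

- A rule **recovers** if (1) converges to $w^*$ for every instance, initialization, tie-breaking and standard step sequence.
- An instance **traps** a method if there are a nonempty open set of initial points and a constant $K$ with the following property. From any of those points, with probability at least $1-K\sum\eta_t^2$, the $m$ largest losses all belong to normal points at every iteration.

All our traps are one-dimensional and have $m$ identical anomalies. Proofs are in the Appendix.

### 3.1 Sample Selection by Rank

Let $P_j=p_1+\dots+p_j$. For $0\le j\le n-m$, consider the weights below, inside and above a block of $m$ consecutive ranks:

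$$A_j=P_j,\qquad B_j=P_{j+m}-P_j,\qquad C_j=P_n-P_{j+m}.$$

Define

$$\Delta_j=A_j^2+2QA_jC_j+QC_j^2-Q^2B_j^2.\tag{2}$$

**Theorem 1.** *Let $p$ be a rank rule.*

*(a) If $p$ recovers, then $P_{n-m}=1$ and $\Delta_j>0$ for all $j$.*

*(b) The converse holds if $p$ is nonincreasing and $p_1=\dots=p_m$. In that case sampled versions also converge to $w^*$ almost surely.*

*(c) If $\Delta_j<0$ for some $j\le n-2m$, then some instance traps (1) and its sampled versions.*

**Corollary 1.** *Hard trimming, which weights the $\ell$ smallest losses equally, recovers if and only if $(Q+1)m<\ell\le n-m$. Such an $\ell$ exists if and only if $\epsilon<1/(\kappa^2+2)$.*

We next optimize over all rules. For $x\in[0,1]$, let

$$b(x)=\frac{\sqrt{Q-(Q-1)^2x^2/Q}-1}{Q-1}.$$

Starting from $x_0=0$, set $x_{t+1}=x_t+b(x_t)$. Let $N=N(\kappa)$ be the first index with $x_N>1$.

**Theorem 2.**

*(a) If $\epsilon\ge1/N$, no rank rule recovers, whether monotone or not. If $\epsilon\ge1/(N-1)$, every rule with $P_{n-m}=1$ is trapped by some instance.*

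*(b) If $\epsilon\le1/(N+1)$, the following rule recovers:*

$$p_i=\frac{b(x_t)}{m\,x_N}\quad\text{for } tm<i\le(t+1)m,\ \ 0\le t<N,\qquad p_i=0\quad\text{for } i>Nm.\tag{3}$$

*(c) As $\kappa\to\infty$, $N=\frac\pi2\kappa+O(\log\kappa)$. Any sequence of recovering rules with $\kappa\to\infty$ and $\epsilon\kappa\to2/\pi$ satisfies $P_{\lfloor un\rfloor}\to\sin(\pi u/2)$ for every $u\in[0,1]$.*

**Remark 1.** For every $\kappa$, the optimal tolerance lies between the reciprocals of two consecutive integers. In the limit, the optimal weight density at loss quantile $u$ is uniquely $\frac\pi2\cos(\pi u/2)$.

The gain from tapering does not depend on individual strong convexity. The next result uses loss assumptions of the kind in Haddock et al. (2026).

**Theorem 3.** *Replace Assumptions 2 and 3 by the following. All losses are nonnegative. The normal losses are convex and vanish at $w^*$. The average of any $n_0$ normal losses is $\mu$-strongly convex. Suppose*

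$$\epsilon\le\frac{1-n_0/n}{5\kappa+2}.$$

*Let $H=n-2m-n_0+1$, $\gamma=H/(100n)$ and $p_i\propto\min\{H,(n-m+1-i)_+\}$. With the constant step $\eta=\gamma\mu/L^2$, iteration (1) and its sampled versions satisfy*

$$\mathbb E\|w_t-w^*\|^2\le(1-\gamma^2/Q^2)^t\,\|w_0-w^*\|^2 .$$

**Remark 2.** This class contains all our earlier instances. For $n_0\le n/2$, its optimal tolerance over rank rules is therefore $\Theta(1/\kappa)$.

### 3.2 Mini-Batch Selection

Now draw a fresh uniform batch of $k$ distinct points at each step, and average the gradients of the $q=\beta k$ points with the smallest loss. This is a sampled version of the rule

$$p_i=\frac{k}{qn}\Pr[Y_i\le q-1],\tag{4}$$

where $Y_i$ counts the points ranked below $i$ in a uniform sample of $k-1$ other points. Formula (4) is Equation 2 of the RCA paper divided by $q$. It is nonincreasing in $i$. Define

$$\rho(u)=\frac kq\Pr[\mathrm{Bin}(k-1,u)\le q-1],\qquad \Lambda(u)=\int_0^u\rho,\qquad c(k,q)=\inf_{0\le u<1}\frac{\sqrt{1-\Lambda(u)^2}}{\rho(u)}.$$

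As in the RCA paper, let the minimizers of the anomalies lie at distances in $[\delta,\phi\delta]$ from $w^*$, with $\delta>0$.

**Theorem 4.**

*(a) If $\epsilon\ge5/\kappa^2$, a single instance traps mini-batch selection for every batch size and every schedule with $\beta_t\ge1-\epsilon$. It also traps any finite number of learners that train on one another's selections. The trapping interval of initial points contains the minimizer of the full-data loss.*

*(b) Consider one learner. Fix $\phi$, $k$ and $q$ with $2\le q\le k-3$, and let $\kappa\to\infty$ with $\epsilon\kappa\to\lambda\in(0,\infty)$. For all sufficiently large $\kappa$:*

- *If $\lambda<c(k,q)$, then for every instance, initialization and standard step sequence, almost surely every anomaly has larger loss than every normal point from some iteration on.*
- *If $\lambda>c(k,q)$, some instance traps the method.*

*(c) Fix $\beta\in(0,1)$ and let $k\to\infty$ with $\beta k$ an integer. With $Z$ standard normal,*

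$$c(k,\beta k)\sim c_*\,\frac{\beta^{3/4}(1-\beta)^{1/4}}{k^{1/4}},\qquad c_*=\inf_x\frac{\sqrt{2\,\mathbb E(Z-x)_+}}{\Pr[Z>x]}.$$

**Remark 3.** Numerically, $c_*\approx1.71$. The RCA experiments found that overestimating $\epsilon$ does little harm. Parts (a) and (b) show that, in this model, it can raise the tolerance from $O(1/\kappa^2)$ to order $1/\kappa$. Batch randomness supplies the taper, and larger batches weaken it. In part (c), the limit in $k$ is taken after the limit in $\kappa$.

### 3.3 Selection by Loss Value

Finally, we compare rank rules with methods that may use the loss values and the history.

**Theorem 5.**

*(a) Suppose $\epsilon>1/(1+\kappa)$. Consider any method that takes steps $\eta_t\le1/L$ along convex combinations of the gradients and never gives a larger loss more weight than a smaller one. On one instance, from an interval of initial points, every such method leaves the anomalies with the smallest losses forever.*

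*(b) If $\epsilon<1/(1+\kappa)$, descent with standard steps along $\frac1n\sum_{i:f_i(w)>0}\nabla f_i(w)/\sqrt{2f_i(w)}$ converges to $w^*$ from every initialization.*

Thus, relative to these methods, using fixed rank weights costs asymptotically a factor of exactly $\pi/2$.

## 4 Examples

### 4.1 The Hard Instance

Rescale so that $\mu=1$ and $L=Q$. For $a\in[1,Q]$, define

$$h(a)=Q-\sqrt{(Q-1)(Q-a)},\qquad \chi=1-\sqrt{\frac{Q-a}{Q-1}},\qquad z=1+\frac{\sqrt a}{\kappa}.$$

For $0\le j\le n-m$, the instance $\mathcal I(j,a)$ on $\mathbb R$ has $w^*=0$ and three types of points:

- $j$ *soft* normal points with loss $w^2/2$;
- $n-m-j$ *stiff* normal points with loss $g(w)=\frac Q2w^2-\frac{Q-1}{2}(|w|-\chi)_+^2$;
- $m$ anomalies with loss $\frac Q2(w-z)^2$.

The derivative $g'$ is continuous and piecewise linear with slopes $Q$ and $1$, so Assumptions 1–3 hold. At $w=1$, the stiff points and the anomalies both have loss $a/2$. Their derivatives are $h(a)$ and $-\kappa\sqrt a$, respectively. With the order soft, anomalous, stiff, the weighted gradient at $w=1$ is

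$$\Gamma_j(a)=A_j+h(a)C_j-\kappa\sqrt a\,B_j.\tag{5}$$

A negative value pushes the learner away from $w^*$. Theorem 1(b) says that, for the rules it covers with $P_{n-m}=1$, these instances are the only obstruction.

### 4.2 A Numerical Illustration

Take $\kappa=10$ and $n=1000$. Let 980 normal points have loss $w^2/2$, ten normal points have loss $50w^2$, and ten anomalies have loss $50(w-2)^2$. Trimming ten points has a stable fixed point at $w=100/99$, where all ten flagged points are normal.

Evaluating the recursion gives $N(10)=17$, and hence the following comparison.

| Weighting | Convergence guaranteed for | No guarantee possible for |
|---|---|---|
| Hard trimming | $m\le9$ | $m\ge10$ |
| Best fixed rank rule | $m\le55$ | $m\ge59$ |
| Loss values, as in Theorem 5 | $m\le90$ | $m\ge91$ |

## 5 Conclusion

In the convex model used to justify RCA, fixed rank weights tolerate an anomaly ratio of $(2/\pi+o(1))/\kappa$ and no more. Hard trimming and the RCA schedule fall short by a factor of order at least $\kappa$.

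These limits concern a family of training methods with worst-case initialization. They are not information-theoretic, and our positive results concern a single learner with convex normal losses. It remains open whether time-varying nonincreasing rank weights can raise the constant from $2/\pi$ toward the ceiling of $1$ in Theorem 5.

## References

Anonymous. Unsupervised anomaly detection by robust collaborative autoencoders. Manuscript under double-blind review, n.d.

K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

J. Haddock, D. Needell, E. Rebrova, and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 2022.

J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

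B. Han, Q. Yao, X. Yu, G. Niu, M. Xu, W. Hu, I. Tsang, and M. Sugiyama. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.

A. Maurer, D. A. Parletta, A. Paudice, and M. Pontil. Robust unsupervised learning via L-statistic minimization. *ICML*, 2021.

B. Mukhoty, G. Gopakumar, P. Jain, and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*, 2019.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

P. J. Rousseeuw. Least median of squares regression. *JASA*, 1984.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

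## A Appendix

Throughout, translate and rescale so that $w^*=0$, $\mu=1$ and $L=Q$. Write $r=\|w\|$. For $w\ne0$, the *level* of a loss $f$ is $a=2f(w)/r^2$. Sorting by loss is the same as sorting by level.

The function $h$ is increasing and convex, with $h(1)=1$, $h'(1)=1/2$ and $h(Q)=Q$. Hence

$$h(a)\ge(1+a)/2\ge\sqrt a.\tag{6}$$

### A.1 Auxiliary Lemmas

**Lemma 1.** *A nonnegative $Q$-smooth loss of level $a$ has $\|\nabla f(w)\|\le\kappa\sqrt a\,r$. Under Assumptions 1–3, a normal loss has $a\in[1,Q]$ and $\langle\nabla f(w),w\rangle\ge h(a)r^2$.*

*Proof.* The first claim follows from

$$0\le f\big(w-\nabla f(w)/Q\big)\le f(w)-\|\nabla f(w)\|^2/(2Q).$$

For a normal loss, $\tilde f=f-\|\cdot\|^2/2$ is convex and $(Q-1)$-smooth, with zero value and gradient at $0$. So $a\in[1,Q]$. The standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives

$$0\ge\tilde f(w)-\langle\nabla\tilde f(w),w\rangle+\frac{\|\nabla\tilde f(w)\|^2}{2(Q-1)}.$$

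Put $v=\langle\nabla\tilde f(w),w\rangle/r^2$. By Cauchy–Schwarz, $0\ge(a-1)/2-v+v^2/(2(Q-1))$. This rearranges to $(Q-1-v)^2\le(Q-1)(Q-a)$, so $1+v\ge h(a)$. ∎

**Lemma 2.** *The minimum of $\Gamma_j$ over $[1,Q]$ has the same sign as $\Delta_j$. If $\Delta_j<0$, it is attained at some $a>1$.*

*Proof.* Drop the subscript. Let $\alpha=\arcsin(1/\kappa)$ and write $a=Q\sin^2\theta$ with $\theta\in[\alpha,\pi/2]$. Then

$$\Gamma=A+QC-\sqrt{Q(Q-1)}\,C\cos\theta-QB\sin\theta\ \ge\ A+QC-\sqrt{Q(Q-1)C^2+Q^2B^2}.$$

The right side has the sign of $(A+QC)^2-Q(Q-1)C^2-Q^2B^2=\Delta$. This settles the case $\Delta>0$.

If $\Delta\le0$, then (2) gives $B>0$ and $\kappa B\ge C$. Equality above holds when $\cot\theta=\sqrt{Q-1}\,C/(\kappa B)$. This is at most $\sqrt{Q-1}=\cot\alpha$, so the angle is admissible. If $\Delta<0$, then $\kappa B>C$ and $\theta>\alpha$. ∎

Anomalies need not occupy consecutive ranks. The next lemma shows that scattering them gains nothing. For a set $S$ of $m$ ranks and levels $1\le a_1\le\dots\le a_n\le Q$, define

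$$D_p(S,\mathbf a)=\sum_{i\notin S}p_ih(a_i)-\kappa\sum_{i\in S}p_i\sqrt{a_i},\qquad \gamma(p)=\min_{j}\min_{a\in[1,Q]}\Gamma_j(a).$$

**Lemma 3.** *If $p_1=\dots=p_m\ge p_{m+1}\ge\dots\ge p_n\ge0$, then $D_p(S,\mathbf a)\ge\gamma(p)$. The weights need not sum to one.*

*Proof.* Split $S$ into maximal runs of consecutive ranks. Let run $t$ have last rank $y_t$ and length $s_t$, and put $\ell_t=a_{y_t}$ and $\ell_0=1$.

Assign level $1$ before the first run. Assign level $\ell_t$ from the start of run $t$ until the next run begins, or until rank $n$ for the last run. This raises levels in $S$ and lowers the others, so $D_p$ does not increase. With one run, the result equals some $\Gamma_j(\ell_1)$. It therefore suffices to reduce the number of runs without increasing $D_p$.

If $y_1<m$, shift the first run up by one rank and give the vacated rank level $1$. All affected ranks have equal weight. The net effect is to lower one level outside $S$ from $\ell_1$ to $1$, so $D_p$ does not increase. Repeat until the first two runs touch or $y_1=m$. We may thus assume $y_1\ge m$.

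Now fix all $y_t$, all $\ell_t$, the later runs, and the sum $\bar s=s_1+s_2$. Vary $s_2$ over $\{0,\dots,\min(\bar s,y_2-y_1)\}$. Use level $1$ up to rank $y_1-s_1$, level $\ell_1$ on $(y_1-s_1,y_2-s_2]$, and level $\ell_2$ on $(y_2-s_2,y_2]$. Each choice is valid because $s_1\le m\le y_1$. Along this family,

$$D_p=\text{const}-\sum_{t=1}^2\big(h(\ell_{t-1})+\kappa\sqrt{\ell_t}\big)\big(P_{y_t}-P_{y_t-s_t}\big).$$

The sequence $P_j$ is concave, so $D_p$ is concave in $s_2$ and is minimized at an endpoint. There, one run is empty or the two runs touch. ∎

**Lemma 4.** *Let $p$ be a nonincreasing rank rule. Put $e=m(p_1-p_m)$ and $\tau=1-P_{n-m}$, and let $R$ bound the norms of the anomalies' minimizers. For $w\neq0$,*

$$\langle G_p(w),w\rangle\ge(\gamma(p)-2Qe)\,r^2-\tau Q\,r(r+R).$$

*Proof.* Choose a set $S$ of $m$ ranks containing all anomalies, and let $\mathbf a$ be the levels clipped to $[1,Q]$. A point of level above $Q$ outranks every normal point. Such points have total weight at most $\tau$, and their gradients have norm at most $Q(r+R)$. Applying Lemma 1 to the other points gives

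$$\langle G_p(w),w\rangle\ge D_p(S,\mathbf a)r^2-\tau Qr(r+R).$$

Obtain $p'$ by lowering $p_1,\dots,p_m$ to $p_m$. Every coefficient in $D_p$ has absolute value at most $Q$. Hence $|D_p-D_{p'}|\le Qe$ and $|\gamma(p)-\gamma(p')|\le Qe$. Apply Lemma 3 to $p'$. ∎

**Lemma 5.** *Suppose $\langle G_p(w),w\rangle\ge\gamma r^2$ whenever $r>\bar r$, where $\gamma>0$ and $\bar r\ge0$. With standard steps, (1) and its sampled versions satisfy $\limsup\|w_t\|\le\bar r$ almost surely.*

*Proof.* Let $V(w)=(r-\bar r)_+^2$ and $V_t=V(w_t)$. The gradient of $V$ is $2$-Lipschitz, and $\langle\nabla V,G_p\rangle\ge2\gamma V$. With $R$ as in Lemma 4, every update direction has norm at most $Q(r+R)$. Therefore

$$\mathbb E[V_{t+1}\mid\text{past}]\le(1+2Q^2\eta_t^2)V_t-2\gamma\eta_tV_t+2Q^2(\bar r+R)^2\eta_t^2.$$

The theorem of Robbins & Siegmund (1971) applies to nonnegative adapted sequences with $\mathbb E[V_{t+1}\mid\text{past}]\le(1+u_t)V_t-U_t+v_t$ and summable $u_t,v_t\ge0$. It states that $V_t$ converges and $\sum U_t<\infty$ almost surely. Since $\sum\eta_t=\infty$, the limit here is zero. ∎

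**Lemma 6.** *Fix $j\le n-2m$, $a\in(1,Q]$ and $\gamma>0$. Suppose the rule used at each step satisfies $\Gamma_j(a)\le-\gamma$. Then $\mathcal I(j,a)$ traps the iteration, sampled or not. If the rules are nonincreasing, this also holds for finitely many learners that use one another's rankings.*

*Proof.* On $(1,z]$ the stiff points have strictly the largest losses, and there are at least $m$ of them. It suffices to keep the iterates in this interval.

Choose $\omega>0$ such that $2\omega Q<\gamma$ and $Q(w-z)^2>w^2$ on $[1,1+2\omega]$. This is possible because $a>1$, and it forces $1+2\omega<z$. On the window $W=(1,1+2\omega]$, the order is soft, anomalous, stiff. By (5) and smoothness, the mean update direction on $W$ is at most $-\gamma+2\omega Q<0$.

Suppose instead that the ranking comes from another learner in $(1,z]$. The stiff points remain on top. For a nonincreasing rule, weight can only move from soft points to anomalies, so the mean direction on $W$ remains negative.

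Start in $(1+2\omega,z)$ and put $K=4Q^2z^2/\omega^2$. We may assume $K\sum\eta_t^2<1$. All derivatives on $[1,z]$ are bounded in absolute value by $Qz$, so each step moves by less than $\omega$. Also $\eta_tQ\le1$, so no step passes $z$.

Let $M_t$ be the sum of the first $t$ step increments minus their conditional means, stopped when any learner leaves $(1,z]$. Doob's inequality gives

$$\Pr\big[\sup_t|M_t|\ge\omega/2\big]\le K\sum\eta_t^2.$$

Outside this event, suppose the learner is the first to leave, at time $T$. Let $t<T$ be the last time with $w_t>1+2\omega$. Then $w_{t+1}>1+\omega$, and all later steps before $T$ start in $W$. Hence $w_T\ge w_{t+1}+M_T-M_{t+1}>1$, a contradiction. For several learners, take a union bound. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Part (c) follows from Lemmas 2 and 6.

For (a), suppose $\tau=1-P_{n-m}>0$. Take normal losses $w^2/2$ and $m$ anomalous losses $(w-1)^2/2$. Near zero, $G_p(w)=w-\tau$. Convergence to zero would eventually force $w_{t+1}-w_t\ge\eta_t\tau/2$, contradicting $\sum\eta_t=\infty$. So $P_{n-m}=1$.

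For $j\ge n-2m$ we now have $C_j=0$. Thus $\Delta_j=A_j^2-Q^2(1-A_j)^2$, and

$$\Delta_j\ge\Delta_{n-2m}\qquad(j\ge n-2m).\tag{7}$$

Any negative $\Delta_j$ therefore yields a trap by (c), which keeps the iterates above $1$ for small standard steps. If $\Delta_j=0$, Lemma 2 gives $a$ with $\Gamma_j(a)=0$. Then $w=1$ is a fixed point on $\mathcal I(j,a)$ under the tie-breaking in (5). In both cases $p$ does not recover.

For (b), Lemma 2 gives $\gamma(p)>0$. Apply Lemma 4 with $e=\tau=0$, and then Lemma 5 with $\bar r=0$.

For the corollary, substitute $C_j=1-A_j-B_j$ into (2):

$$\Delta_j=Q-(Q-1)A_j^2-2QB_j-Q(Q-1)B_j^2.\tag{8}$$

If $\ell<m$, then $\Delta_0<0$. If $\ell>n-m$, then $P_{n-m}<1$. Otherwise Theorem 1(b) is applicable. For $j\le\ell-m$ we have $B_j=m/\ell$, so (8) decreases with $j$. For $j\ge\ell-m$ we have $C_j=0$, so $\Delta_j$ is nondecreasing. The minimum is $((\ell-m)^2-Q^2m^2)/\ell^2$, which is positive exactly when $\ell>(Q+1)m$. ∎

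### A.3 Proof of Theorem 2

On $[0,1]$, the radicand in $b$ is at least $2-1/Q>1$. Direct differentiation shows that $b$ is positive, decreasing and concave, with $|b'|<1$. Hence $N$ is finite and $T(x)=x+b(x)$ is strictly increasing.

Expression (8) is strictly decreasing in $B_j\ge0$ and vanishes at $B_j=b(A_j)$. Consequently,

$$\Delta_j>0\iff B_j<b(A_j)\iff P_{j+m}<T(P_j),\tag{9}$$

and likewise with weak inequalities.

**Part (a).** Suppose $p$ recovers. Induction using (9) gives $P_i<x_t$ whenever $1\le t\le N$ and $i\le\min(tm,n)$. If $\epsilon\ge1/N$, then $n-m\le(N-1)m$. So $P_{n-m}<x_{N-1}\le1$, contradicting Theorem 1(a).

Now let $\epsilon\ge1/(N-1)$ and $P_{n-m}=1$. If all $\Delta_j\ge0$, the same induction gives $P_{n-m}\le x_{N-2}<1$, which is impossible. So some $\Delta_j$ is negative, and (7) and Theorem 1(c) give a trap.

**Part (b).** Rule (3) sums to one, is nonincreasing, and has $p_1=\dots=p_m$. Since $Nm\le n-m$, it has $P_{n-m}=1$. Extend it by zeros beyond $n$.

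At $j=tm$, the pair $(A_j,B_j)$ equals $(x_t/x_N,\,b(x_t)/x_N)$ for $t<N$, and $(1,0)$ for $t\ge N$. Because $x_N>1$ and $b$ decreases, these pairs lie in the convex set

$$\{(A,B):0\le A\le1,\ B<b(A)\}.$$

Between consecutive multiples of $m$, the pair is affine in $j$. So (9) holds for every $j$, and Theorem 1(b) applies.

**Part (c).** Put $s=1/\kappa$, $\alpha=\arcsin s$ and $\Theta(x)=\arcsin((1-s^2)x)$. For $x\in[0,1]$ and $\theta=\Theta(x)$, we have $\cos\theta\ge s\sqrt{2-s^2}\ge s$, so $\theta+\alpha\le\pi/2$. The definition of $b$ gives

$$(1-s^2)T(x)=\sin\theta+s\cos\theta-s^2.$$

Since $1-\cos\alpha\le s^2$, the right side is at most $\sin(\theta+\alpha)$. Together with the convexity of $\arcsin$ on $[0,1]$, this yields

$$s-\frac{s^2}{\cos\theta}\ \le\ \Theta(T(x))-\Theta(x)\ \le\ \alpha.\tag{10}$$

The upper bound gives $N\alpha>\Theta(1)\ge\pi/2-2\alpha$. Hence $N\ge\pi\kappa/2-O(1)$.

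For the reverse inequality, let $\kappa\ge2$ and $y_t=\kappa(\pi/2-\Theta(x_t))$. Then $y_0=\pi\kappa/2$ and $y_N\ge0$. For $t<N$, the value $\cos\Theta(x_t)=\sin(sy_t)$ lies between $2sy_t/\pi$ and $sy_t$. Thus $y_t\ge1$, and (10) gives

$$y_t-y_{t+1}\ge\max\Big\{\frac15,\ 1-\frac{\pi}{2y_t}\Big\}.$$

The first bound implies $N\le5y_0$ and $y_{N-1-i}\ge1+i/5$. Summing the second,

$$N\le y_0+\frac\pi2\sum_{i=0}^{N-1}\frac1{1+i/5}=\frac\pi2\kappa+O(\log\kappa).$$

Finally, (9) and (10) show that a recovering rule satisfies $\Theta(P_{j+m})-\Theta(P_j)\le\alpha$. Chaining from both ends,

$$\Theta(1)-\Big(\frac{n-j}m+1\Big)\alpha\ \le\ \Theta(P_j)\ \le\ \Big(\frac jm+1\Big)\alpha.$$

If $\epsilon\kappa\to2/\pi$ and $j=\lfloor un\rfloor$, both bounds tend to $\pi u/2$. ∎

### A.4 Proof of Theorem 3

Let $v_i=\min\{H,(n-m+1-i)_+\}$. The hypothesis implies $\kappa m\le H/5$.

Normal losses are at most $Qr^2/2$, and the top $m+1$ ranks contain a normal point. So every point with positive weight has loss at most $Qr^2/2$ and gradient norm at most $Qr$. In particular, $w=0$ is a fixed point.

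For $w\ne0$, let $E=\sum_{i\text{ normal}}v_ia_i$ and $U=\sqrt{2E}$. The $l$-th smallest normal loss has overall rank between $l$ and $l+m$. Its weight is therefore at least $\min\{H,(n-2m+1-l)_+\}$.

The $n_0$ smallest normal losses have average level at least $1$. So the normal points with $l\ge n_0$ all have level at least $1$, and their weights are at least $H,H-1,\dots,1$. Hence $U\ge H$.

Consider an anomaly with weight $v>0$ and level $a\le Q$. Its rank is at most $n-m+1-v$, so the normal points with $l\ge n-m+1-v$ lie above it. Their total weight is at least $(v-m)_+^2/2$. Thus $E\ge a(v-m)_+^2/2$, which gives $v\sqrt a\le U+\kappa m$.

Convexity gives $\langle\nabla f,w\rangle\ge f(w)$ for normal losses. Using Lemma 1 for the anomalies,

$$\frac1{r^2}\sum_iv_i\langle\nabla f_{(i)}(w),w\rangle\ \ge\ \frac{U^2}4-\kappa m(U+\kappa m)\ \ge\ U^2\Big(\frac14-\frac15-\frac1{25}\Big)\ \ge\ \frac{H^2}{100}.$$

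Since $\sum v_i\le nH$, we obtain $\langle G_p(w),w\rangle\ge\gamma r^2$. Each step multiplies the expected squared norm by at most $1-2\eta\gamma+\eta^2Q^2$. Take $\eta=\gamma/Q^2$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Take $j=n-2m$ and $a=Q/2$. Here $a>1$ because $Q\ge5/\epsilon>10$.

A batch contains on average $2\epsilon k$ of the top $2m$ points, and at most $\epsilon k$ points are discarded. Hence $B_j+C_j\ge\epsilon$. Monotonicity gives $C_j\le B_j$, so $B_j\ge\epsilon/2$. Since $h(Q/2)\le Q-(Q-1)/\sqrt2$,

$$\Gamma_j(Q/2)\le A_j+\frac{C_j}{\sqrt2}-(\sqrt2-1)QB_j\le1-\frac52(\sqrt2-1)<0.$$

This bound is uniform in $k$ and $\beta_t$, so Lemma 6 applies. For $\beta=1$, the mean direction is the full-data gradient. It is negative at $1+2\omega$ and positive at $z$, so the full-data minimizer lies in $(1+2\omega,z)$.

**Part (b).** Since $n\ge1/\epsilon\to\infty$ and $k$ is fixed, $np_i-\rho(i/n)\to0$ uniformly in $i$. Uniformly in $u=j/n$,

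$$A_j=\Lambda(u)+o(1),\qquad C_j=1-\Lambda(u)+o(1),\qquad\kappa B_j=\lambda\rho(u)+o(1).\tag{11}$$

Suppose $\lambda>c=c(k,q)$. Choose $u<1$ with $\lambda^2\rho(u)^2>1-\Lambda(u)^2$, and put $j=\lfloor un\rfloor$. Eventually $j\le n-2m$, and

$$\Delta_j/Q\to1-\Lambda(u)^2-\lambda^2\rho(u)^2<0.$$

Theorem 1(c) gives the trap.

Now suppose $\lambda<c$. Put $\nu=k-q\ge3$ and $t=1-j/n$. The point of rank $j+1$ is kept only if $\nu$ other batch members lie above it. The point of rank $m$ is discarded only if $q$ others lie below it. Union bounds in (4) give

$$B_j=O(\epsilon t^\nu),\qquad\tau=O(\epsilon^{\nu+1})=O(\kappa^{-4}),\qquad e=O(\epsilon^{q+1})=O(\kappa^{-3}).\tag{12}$$

When $C_j>0$, (6) and completing the square give

$$\Gamma_j(a)\ge A_j+\frac{C_j}2-\frac{\kappa^2B_j^2}{2C_j}.\tag{13}$$

Fix a small $\zeta>0$ such that $A_j\ge3/4$ for $t\le\zeta$ and large $\kappa$. We bound $\Gamma_j$ in three ranges.

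1. Let $t\le4k\epsilon$. Then $\Gamma_j(a)\ge A_j-QB_j\ge3/4-o(1)$ by (12).

2. Let $4k\epsilon<t\le\zeta$. The number of ranks above the block is $n(t-\epsilon)\ge nt/2\ge2k$. With probability at least $(t/4)^{\nu+1}$, the first $\nu+1$ draws all come from these ranks, and then one of them is kept. So $C_j\ge(t/4)^{\nu+1}/q$ and $\kappa^2B_j^2/C_j=O(t^{\nu-1})$. For $\zeta$ small enough, (13) is at least $1/4$.

3. Let $t>\zeta$. By (11), the right side of (13) is, up to a uniform $o(1)$,
$$\frac{1-\Lambda^2-\lambda^2\rho^2}{2(1-\Lambda)}\ \ge\ \frac12\Big(1-\frac{\lambda^2}{c^2}\Big).$$

Thus $\gamma(p)\ge\gamma_0$ for a constant $\gamma_0>0$ and all large $\kappa$. By Lemma 4 and (12), $\langle G_p(w),w\rangle\ge\gamma_0r^2/2$ for $r>\bar r$, where $\bar r=O(\phi\delta/\kappa^2)$.

For large $\kappa$ we have $\bar r<\delta/(1+\kappa)$. By Lemma 5, almost surely the iterates eventually satisfy $r<\delta/(1+\kappa)$. Normal losses are then at most $Qr^2/2$, while anomalous losses are at least $(\delta-r)^2/2>Qr^2/2$.

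**Part (c).** Put $\sigma=\sqrt{\beta(1-\beta)/k}$, $u=\beta+x\sigma$, and

$$J(u)=\frac{\sqrt{1-\Lambda(u)^2}}{\rho(u)\sqrt{\beta\sigma}}.$$

Differentiation verifies that $1-\Lambda(u)=\mathbb E(q-\mathrm{Bin}(k,u))_+/q$. Uniformly for bounded $x$, the central limit theorem and bounded second moments give

$$\beta\rho(u)\to\Pr[Z>x],\qquad\frac{\beta(1-\Lambda(u))}{\sigma}\to\mathbb E(Z-x)_+.$$

Hence $J(u)\to\sqrt{2\,\mathbb E(Z-x)_+}/\Pr[Z>x]$. It remains to exclude $|x|>X$ for a large constant $X$.

For $x\le-X$, the monotonicity of $\Lambda$ and the bound $\rho\le1/\beta$ give $J(u)^2\ge\mathbb E(Z+X)_+-o(1)\ge X-o(1)$.

For $x\ge X$, note that

$$|\rho'(u)|=\frac{k-1}{\beta}\Pr[\mathrm{Bin}(k-2,u)=q-1]$$

decreases beyond $(q-1)/(k-2)=\beta+O(1/k)$. By the local limit theorem, its maximum on $[\beta+X\sigma,1]$ is $M\sim e^{-X^2/2}/(\sqrt{2\pi}\,\beta\sigma)$. Since $\rho(1)=0$,

$$1-\Lambda(u)=\int_u^1\rho\ \ge\ \frac{\rho(u)^2}{2M}.$$

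Therefore $J(u)^2\ge(1-o(1))\sqrt{\pi/2}\,e^{X^2/2}$. Both tail bounds diverge with $X$, so $\inf J\to c_*$. ∎

### A.6 Proof of Theorem 5

For (a), take normal losses $w^2/2$ and $m$ anomalous losses $Q(w-1)^2/2$. On $I=(\kappa/(1+\kappa),1]$ the anomalies have strictly the smallest losses, so their total weight is some $B\ge\epsilon$. Since $\eta_t\le1/Q$, the next iterate is a convex combination of $w_t$ and $BQ/(1-B+BQ)$. The latter lies in $I$ because $B>1/(1+\kappa)$. So $I$ is invariant.

For (b), Lemma 1 shows that every summand has norm at most $\kappa$. By Lemma 1 and (6), each normal summand has inner product at least $r$ with $w$. Put $\gamma=1-\epsilon-\epsilon\kappa>0$ and $r_t=\|w_t\|$. Then

$$r_{t+1}^2\le r_t^2-2\gamma\eta_tr_t+Q\eta_t^2.$$

Thus $r_t$ converges and $\sum\eta_tr_t<\infty$. Since $\sum\eta_t=\infty$, the limit is zero. ∎
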